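# Optimal Extraction of Fair Bits from Piecewise-Stationary Memoryless Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— Deterministic extraction of exactly fair bits is studied for memoryless sources whose unknown letter probabilities change abruptly at unknown times. Suppose that $N$ letters from an alphabet of size $r$ are observed, that the output must be fair under as many as $C$ transitions, and that the source actually makes $c$ of them. For nondegenerate sources, the smallest possible gap between the entropy and the expected output length is shown to be $[\frac{r-1}{2}(C+1)+C-c]\log N+O(\log\log N)$. Thus a universal code pays $\log N$ bits for the location of every transition that occurs, whereas an extractor pays this amount for every permitted transition that does not occur. One extractor attains the bound for all $c$ simultaneously. For $c=C$, the leading term is attained in polynomial time, and it is the same as if the transition times were known.**

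***Index Terms*— Change detection, Elias extractor, method of types, piecewise-stationary memoryless source, random number generation, resilient function, sunflower, transition redundancy.**

## I. Introduction

Classical methods for turning biased letters into fair bits, beginning with those of von Neumann [11] and Elias [6], assume that the unknown source is stationary. Under this assumption the problem mirrors universal coding. Each unknown parameter lengthens the best code for $N$ letters by $0.5\log N$ bits, and it shortens the output of the best extractor by the same amount. Seroussi and Weinberger [14] established this symmetry for finite-memory sources.

We consider the *piecewise-stationary memoryless source* (PSMS), whose letter probabilities jump at unknown times. Merhav [10] showed that, for most such sources with $r$ letters and $c$ transitions, the total redundancy of a universal code is asymptotically at least

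$$\left[\frac{r-1}{2}(c+1)+c\right]\log N. \tag{1}$$

Shamir and Merhav [15] attained (1) within $O(\log\log N)$ by a sequential scheme of linear per-letter complexity. They call the first term the *parameter redundancy*, and the second, which pays for the transition times, the *transition redundancy*. We ask what becomes of the transition redundancy when the source is used to produce fair bits.

The usual method does not answer this question. It extracts bits from the position of the observed sequence in a set of sequences that are equiprobable under every admissible source. With even one transition at an unknown time, every such set is a singleton. One can instead apply Elias's extractor to blocks of length $m$, in analogy with the block partitioning code of [15], and neutralize the blocks that contain transitions by a resilient function [3], [4]. This costs on the order of $(N/m)\log m+m$ bits, which is at best of order $\sqrt{N\log N}$.

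The closest earlier work on this model that we know is by Garivier [8]. He shows that the output bits of the Peres transform that do not mix different segments are exactly uniform. Identifying these bits, however, requires the transition times. Extractors for much wider classes of sources are available [9], [16], but their output is only approximately uniform.

In this paper we determine the optimal loss. If the output must be exactly fair under at most $C$ transitions, and the source makes $c$ of them, then the expected output length of the best extractor falls short of the entropy by

$$\left[\frac{r-1}{2}(C+1)+(C-c)\right]\log N+O(\log\log N). \tag{2}$$

The symmetry with coding therefore fails. The locations of actual transitions cost nothing to first order, and the transition redundancy is charged in full for the transitions that are absent. For example, an optimal binary extractor that tolerates one transition loses $\log N$ bits if the bias changes and $2\log N$ bits if it does not.

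The lower bound comes from placing hypothetical transitions at extreme points of the sequences that share an output length. The matching scheme locates transitions with the metric of [15]. It then uses sequences that almost never occur, called *decoys*, to cancel exactly the bias that a wrong decision would cause.

Section II fixes the notation, and Section III gives the lower bound. Section IV presents the optimal scheme, and Section V a version of polynomial complexity. Section VI concludes. The technical proofs are in the appendices.

## II. Notation and Definitions

The alphabet $\Sigma$, of size $r\ge2$, and the integer $C\ge1$ are fixed. Implied constants may depend on both, $N$ is assumed sufficiently large, and logarithms are to base 2.

A PSMS with $c$ transitions is given by times $0=t_0<t_1<\cdots<t_{c+1}=N$ and probability mass functions (PMFs) $P_0,\ldots,P_c$. It emits a sequence $X$ of independent letters, and those in *segment* $i$, at times $t_i+1,\ldots,t_{i+1}$, have PMF $P_i$.

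An *extractor* is a map $f:\Sigma^N\to\{0,1\}^*$. It is *$C$-fair* if, under every PSMS with at most $C$ transitions, $\Pr\{f(X)=y\}$ depends on $y$ only through its length $|y|$.

The *type* of a string is its vector of letter counts. Given $j$ *cuts* $0\le\tau_1\le\cdots\le\tau_j\le n$, partition $\Sigma^n$ according to the types of the $j+1$ resulting pieces. A part of any such partition is a *$j$-class*. Since cuts may coincide, a $j$-class is also a $(j+1)$-class. There are at most $(n+1)^{r(j+1)}$ $j$-classes. Two sets $A,A'\subseteq\Sigma^n$ are *$j$-equivalent* if $|A\cap T|=|A'\cap T|$ for every $j$-class $T$. In particular, they have the same size.

The following criterion is standard for stationary sources [12], [14], and its proof carries over.

*Lemma 1:* An extractor $f$ is $C$-fair if and only if $f^{-1}(y)$ and $f^{-1}(y')$ are $C$-equivalent whenever $|y|=|y'|$.

*Proof:* Fix $C$ cuts, and let piece $i$ have PMF $P_i$. Then

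$$\Pr\{f(X)=y\}=\sum_T|T\cap f^{-1}(y)|\prod_{i,a}P_i(a)^{n_{i,a}(T)},$$

where $T$ runs over the classes with these cuts and $n_{i,a}(T)$ counts the letter $a$ in piece $i$. The monomials are distinct, and for each $i$ they all have the same degree in $P_i$. They are therefore linearly independent as functions of the PMFs. □

We also use the *Elias map* $\mathcal E_K$ on a set of $K$ labels [6]. Split the labels into groups according to the binary expansion of $K$, and map a group of size $2^d$ bijectively onto $\{0,1\}^d$. For a uniform label, outputs of equal length are equiprobable. Fewer than $2^\ell$ labels receive fewer than $\ell$ bits, so the expected output length exceeds $\log K-3$.

## III. The Loss

The *loss* of $f$ on a given source is $L_N(f)\triangleq H(X)-E|f(X)|$. It is not normalized by $N$. Let $T_X$ be the $c$-class of $X$ whose cuts are the true transition times. Given $T_X$, the sequence is uniform on it, and hence

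$$L_N(f)=H(T_X)+E\big[\log|T_X|-|f(X)|\big]. \tag{3}$$

For a $C$-fair extractor and $c\le C$, Lemma 1 gives $|f(X)|\le\log|T_X|$. An extractor that is told the transition times can make the second term of (3) smaller than 3 by applying the Elias map to $T_X$. Thus $H(T_X)$ is the price of the unknown PMFs. It satisfies

$$H(T_X)\le\frac{r-1}{2}(c+1)\log N+O(1), \tag{4}$$

because $T_X$ is determined by $(r-1)(c+1)$ integer counts, each of variance at most $N$. If the segment lengths are of order $N$ and the letter probabilities are bounded away from zero, then (4) is an equality. Indeed, by Stirling's formula, each type of each segment then has probability $O(N^{-(r-1)/2})$.

The next theorem shows that each absent transition adds $\frac{r+1}{2}\log N$ bits to the second term.

*Theorem 1:* Fix $\eta>0$. Consider a PSMS with $c\le C$ transitions, whose segments have length at least $\eta N$ and whose letter probabilities are at least $\eta$. Every $C$-fair extractor satisfies

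$$L_N(f)\ge\left[\frac{r-1}{2}(C+1)+C-c\right]\log N-(C-c)\log\log N-O(1), \tag{5}$$

where the constant may depend on $\eta$.

The proof is in Appendix A. Unlike the coding bound (1), this bound has no exceptional set of sources.

The mechanism is as follows. Prescribing the type at one additional cut reduces a class by a factor of about $N^{(r-1)/2}$. The cut can be chosen so that every remaining sequence with the given output length has a peak there, in the centered count of one letter. Staying below the peak costs a further factor of about $\sqrt N$ on each side.

## IV. An Optimal Extraction Scheme

The scheme encloses each apparent transition in a short window and extracts from the rest of the sequence as if these decisions were correct. The resulting bits may be biased if too many true transitions lie outside the windows. In that case, however, some window contains no transition, and all its rearrangements are equiprobable. We use some of these rearrangements to remove the bias.

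Let $\lambda\triangleq\lceil\log N\rceil$ and $k\triangleq\lambda^4$. Divide the sequence into *blocks* of length $k$, followed by a shorter remainder. The metric of [15] is

$$M(s)\triangleq H(s-1,s+1)-\tfrac12H(s-1)-\tfrac12H(s+1), \tag{6}$$

where the terms are the empirical per-letter entropies of blocks $s-1$ and $s+1$, pooled and separately. A string of three blocks is *abrupt* if the metric of its middle block is at least $1/\lambda$.

Scan $s=2,\ldots,\lfloor N/k\rfloor-1$. Whenever $M(s)\ge1/\lambda$, declare blocks $s-1,s,s+1$ a *window*, and resume at $s+3$. The possibly empty stretches before, between, and after the windows are the *gaps*. A block is *marked* if it begins with $(aa')^\lambda$ for two distinct letters $a,a'$. A sequence is *regular* if:

1. no block is marked;
2. there are at most $C$ windows;
3. in every nonempty gap, of length $g$ and type $\sigma$, the type of each prefix of length $t$ is within $\lambda\sqrt N$ of $(t/g)\sigma$ in every coordinate.

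Group the regular sequences into *cells* according to the window positions, the types of the blocks in the windows, and the types of the gaps. Write a sequence with $\hat c$ windows as $(u,v_1,\ldots,v_{\hat c})$, where $u$ is the concatenation of the gaps and $v_i$ is window $i$. The scan depends only on block types, so a cell is a product

$$U\times V_1\times\cdots\times V_{\hat c}.$$

Here $V_i$ consists of all triples of unmarked blocks with the prescribed types.

A *$j$-array* is a rectangular array of disjoint nonempty sets of strings, called *entries*, such that all entries are $j$-equivalent and the unions of the rows are $C$-equivalent. We identify an array with the union of its entries. The scheme rests on two lemmas, proved in Appendices B and C.

*Lemma 2:* Let $0\le j\le C$, and let $U\subseteq\Sigma^n$ meet at most $\nu$ of the $j$-classes. Then $U$ can be partitioned into a sequence of $j$-arrays, each with $n^{O(1)}$ columns and entries of size $O(\nu\log^2(2\nu))$. Each array contains at least a quarter of the strings not covered by earlier arrays.

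*Lemma 3:* To every abrupt string $v$ and every integer $1\le\mu\le2^{\lambda^3}$ one can assign a set $F_\mu(v)$ of *decoys* with these properties.

- a) Every decoy has the type of $v$ and begins with a marked block.
- b) $F_\mu(v)$ and $F_{\mu'}(v')$ are disjoint if $v\ne v'$.
- c) $F_\mu(v)$ and $F_\mu(v')$ are $C$-equivalent if $v$ and $v'$ have the same type.
- d) $\mu$ divides $|F_\mu(v)|+1$.

The extractor $f^*$ is constructed in four steps.

*1) Subcells.* In a cell with $\hat c$ windows, use Lemma 2 to partition $U$ into $(C-\hat c)$-arrays and each $V_i$ into $C$-arrays. A choice of one array from each factor is a *subcell* $A_0\times A_1\times\cdots\times A_{\hat c}$. Let $\mu$ be the number of columns of $A_0$.

*2) Regions.* Enlarge each subcell to the *region*

$$A_0\times A_1^+\times\cdots\times A_{\hat c}^+,\qquad A_i^+\triangleq\bigcup_{v\in A_i}\big(\{v\}\cup F_\mu(v)\big).$$

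Call $v$ the *owner* of the members of $\{v\}\cup F_\mu(v)$. Number these members consecutively modulo $\mu$, and call the resulting numbers their *keys*. By d), all keys occur equally often for each owner.

Distinct regions are disjoint. To see this, take a member of a region. Its leftmost marked block, if any, begins a decoy, whose owner is unique by b). Replacing the decoy by its owner and repeating recovers the regular sequence, and hence the subcell.

*3) Labels.* If $w_i$ has owner $v_i$, give $(u,w_1,\ldots,w_{\hat c})$ the label

$$\Big(\mathrm{row}(u),\ \ \mathrm{column}(u)+\sum_i\mathrm{key}(w_i)\bmod\mu,\ \ \mathrm{entry}(v_1),\ldots,\mathrm{entry}(v_{\hat c})\Big). \tag{7}$$

Partition all sequences not yet covered into $C$-arrays by Lemma 2. Each of these arrays is a further region, in which a sequence is labeled by its entry.

*4) Output.* Let $K=K(x)$ be the number of possible labels in the region of $x$. The output $f^*(x)$ is the image of the label of $x$ under $\mathcal E_K$.

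Call a PSMS *separated* if all its segments have length at least $4k$ and $\|P_i-P_{i-1}\|_1\ge5/\sqrt\lambda$ at every transition. This includes, for large $N$, every source with fixed distinct adjacent PMFs and segment lengths proportional to $N$.

*Theorem 2:* The extractor $f^*$ is $C$-fair. Uniformly over separated sources with $c\le C$ transitions,

$$L_N(f^*)\le H(T_X)+(C-c)\frac{r+1}{2}\log N+O(\log\log N). \tag{8}$$

For every other PSMS with at most $C$ transitions, $L_N(f^*)=O(\log N)$.

Together with (4) and Theorem 1, this proves (2) for every separated source that satisfies the hypotheses of Theorem 1. The extractor depends only on $N$, $r$, and $C$.

*Proof of Theorem 2:* We first show that, for every region $\Omega$ and every $C$-class $T$ that meets it, a uniform element of $\Omega\cap T$ has a uniform label. For the regions added in step 3 this holds by definition, so consider a region from step 2.

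All members of $\Omega$ have the same gap types and the same window types. The constraint imposed by a cut therefore involves only the gap or window that contains it, and a cut on a window boundary imposes none. Hence

$$\Omega\cap T=(A_0\cap T_0)\times\prod_{i=1}^{\hat c}(A_i^+\cap T_i),$$

where the class $T_0$ inherits the cuts strictly inside gaps, and $T_i$ those strictly inside window $i$. In particular, $u,w_1,\ldots,w_{\hat c}$ are independent.

The number of members of $A_i^+\cap T_i$ whose owner lies in a given entry $B$ is

$$|B\cap T_i|+\sum_{v\in B}|F_\mu(v)\cap T_i|.$$

By the $C$-equivalence of the entries and by c), this does not depend on $B$. Thus each $\mathrm{entry}(v_i)$ is uniform. There are now two cases.

- *At most $C-\hat c$ cuts lie strictly inside gaps.* The entries of $A_0$ are $(C-\hat c)$-equivalent, so the pair $(\mathrm{row}(u),\mathrm{column}(u))$ is uniform and independent of the windows. Adding the keys preserves both properties.
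- *More than $C-\hat c$ cuts lie strictly inside gaps.* Then some window $i$ has no cut strictly inside it, and $w_i$ is uniform on $A_i^+$. Its key is uniform given its owner. The second coordinate of (7) is therefore uniform and independent of $(u,v_1,\ldots,v_{\hat c})$. The first is uniform because the rows of $A_0$ are $C$-equivalent.

In both cases the label is uniform. It follows that $f^*$ is $C$-fair and that, for every PSMS with at most $C$ transitions,

$$E|f^*(X)|\ge E\log K(X)-3. \tag{9}$$

Now take a separated source. Let $G$ be the event that $X$ is regular, has exactly $c$ windows, and has time $t_i$ in window $i$ for each $i$. We claim that $\Pr(G)=1-O(1/N)$. Let $s_i$ be the block containing time $t_i$. We use the standard estimates of the method of types [5].

- *False alarms.* If $|s-s_i|>1$ for all $i$, then blocks $s\pm1$ have a common PMF $P$. Their empirical PMFs satisfy $D(P'\|P)+D(P''\|P)\ge2M(s)$, as in [15, (C.8)]. Hence $\Pr\{M(s)\ge1/\lambda\}\le(k+1)^{2r}2^{-2\lambda^3}$.
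- *Misses.* Except with probability $2(k+1)^re^{-\lambda^3/2}$, the empirical PMFs of blocks $s_i\pm1$ are within $1/\sqrt\lambda$ of their true PMFs in $\ell_1$. They are then at least $3/\sqrt\lambda$ apart, and Pinsker's inequality gives $M(s_i)\ge9/(8\lambda\ln2)>1/\lambda$.
- *Marks.* A pair $aa'$ within a segment has probability at most $1/4$. The probability that some block is marked is at most $r^2N4^{C-\lambda}=O(1/N)$.
- *Deviations.* By Hoeffding's inequality, except with probability $2rN^2e^{-\lambda^2/2}$, every letter count in every interval within a segment is within $\lambda\sqrt N/2$ of its mean.

Suppose that none of these failures occurs. Since $s_{i+1}\ge s_i+4$, the scan declares exactly one window for each transition, centered at $s_i-1$ or $s_i$. Each gap then lies within a segment, so condition 3 holds. This proves the claim.

The event $G$ is a union of cells. Let $Y$ and $Y'$ be the cell and subcell of $X$ on $G$, and a dummy value otherwise. Given $T_X$, a cell in $G$ is determined by the window positions, the types of their blocks, and the type of the part of each block $s_i$ up to time $t_i$. These have at most $3^c(k+1)^{4rc}$ values, so

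$$H(Y)\le H(T_X)+O(\log k). \tag{10}$$

Given a cell in $G$, the string $u$ is uniform on $U$, because its probability depends only on the gap types. By Lemma 2, the index of its array has mean at most 4, and hence entropy $O(1)$. Each $V_i$ has $O(k)$ arrays. Therefore

$$H(Y'\mid Y)=O(\log k). \tag{11}$$

By condition 3, the number of $(C-c)$-classes that meet $U$ is at most

$$\nu=\big[(N+1)(2\lambda\sqrt N+1)^{r-1}\big]^{C-c}.$$

The size of a subcell is $K$ times the product of the entry sizes of its arrays, and the window entries have size $k^{O(1)}$. Thus

$$H(X\mid Y')\le E\log K(X)+(C-c)\frac{r+1}{2}\log N+O(\log k)+(1-\Pr(G))N\log r. \tag{12}$$

Adding (10)–(12) and using (9) gives (8).

For an arbitrary PSMS with at most $C$ transitions, a marked block still has probability $O(1/N)$. Every unmarked sequence lies in a subcell or in an array added in step 3. There are $N^{O(1)}$ such sets, each of size at most $KN^{O(1)}$. Hence $H(X)\le E\log K(X)+O(\log N)$, and (9) completes the proof. □

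## V. A Polynomial-Complexity Scheme

The arrays of Lemma 2 are found by exhaustive search. When there are $C$ windows, however, the entries of $A_0$ need only be 0-equivalent and can be single strings. Moreover, the number of columns does not enter the loss, since the column index is part of the label. Arrays with $2^{O(\log^2N)}$ columns are therefore acceptable, and these can be built explicitly.

We enumerate the strings along a binary tree of time intervals. A transition can disturb only the digits contributed by the $O(\log N)$ intervals that contain it. The cosets of a Reed–Solomon code are insensitive to so few digits, and they serve as the rows.

*Theorem 3:* There is a $C$-fair extractor $f^\dagger$, computable in time polynomial in $N$, such that, uniformly over separated sources with exactly $C$ transitions,

$$L_N(f^\dagger)\le H(T_X)+O\big((\log\log N)^2\big). \tag{13}$$

On separated sources with fewer transitions its loss is $O(\log^2N)$.

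The proof is in Appendix D. By (3), when $c=C$, revealing all transition times could increase the expected output by only $O((\log\log N)^2)$ bits.

## VI. Summary and Conclusions

We determined, up to $O(\log\log N)$ bits, how many exactly fair bits can be drawn from a PSMS. Every permitted segment costs the usual parameter redundancy. The additional $\log N$ bits per transition are lost precisely for the transitions that do not take place. In particular, a generous bound on the number of transitions is expensive, although a universal code needs no such bound at all.

Both schemes operate on the whole sequence and need very large $N$, so they are not proposed as practical generators. It remains open whether (2) can be attained in polynomial time for $c<C$, and whether its remainder can be made bounded.

## Appendix A: Proof of Theorem 1

Put $j=C-c$ and $n=t_1\ge\eta N$. For $j=0$ the theorem follows from (3) and the equality case of (4), so let $j\ge1$. We begin with a ballot-type estimate.

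*Lemma A.1:* Let $\zeta_1,\zeta_2,\ldots$ be independent copies of either $I-p$ or $p-I$, where $I$ is Bernoulli with mean $p\in(0,1)$. For $\beta\ge0$,

$$\Pr\{\zeta_1+\cdots+\zeta_s\le\beta s\text{ for all }s\le m\}\le\frac{\beta+m^{-1/2}}{p(1-p)}.$$

*Proof:* Let $R_s=\max_{0\le t\le s}(\zeta_1+\cdots+\zeta_t-\beta t)$, so the probability in question is $\Pr\{R_m=0\}$. The variable $R_{s+1}$ is distributed as $\max(0,\zeta-\beta+R_s)$, with $\zeta$ independent of $R_s$. Since $E\max(0,-\zeta)=p(1-p)$, for $s<m$ we have

$$ER_{s+1}-ER_s\ge-\beta+p(1-p)\Pr\{R_s=0\}\ge-\beta+p(1-p)\Pr\{R_m=0\}.$$

Sum over $s$, and use $ER_m\le\sqrt m$, which follows from Doob's maximal inequality. □

*Proposition A.1:* Let $T_0$ be a class with cuts $t_1,\ldots,t_c$, in whose first segment every letter has frequency at least $\eta/2$. If $|f(x)|=\ell$ for some $x\in T_0$, then

$$2^\ell\le|T_0|\cdot O\big(n^{-j(r+1)/2}\log^jn\big). \tag{A.1}$$

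*Proof:* Let $A=\{x\in T_0:|f(x)|=\ell\}$. By Lemma 1, every $C$-class $T\subseteq T_0$ that meets $A$ satisfies $|A\cap T|\ge2^\ell$. We find one for which $|A\cap T|$ is small.

Let $\mathbb P$ be the memoryless law on $\Sigma^n$ given by the letter frequencies of the first segment, and let $B$ be the type class of that segment. Stirling's formula gives $1/\mathbb P(B)=O(n^{(r-1)/2})$. The first segment of a uniform member of $T_0$ has law $\mathbb P(\cdot\mid B)$.

Fix a letter $a$, of frequency $p$. For $0\le t\le n$, let $Z_t(x)$ be the number of occurrences of $a$ among the first $t$ letters, minus $pt$. Put $w=\sqrt{(j+1)rn\ln n}$.

Suppose first that $|Z_t(x)|>w$ for some $x\in A$ and some $t$. Add a cut at $t$, and let $T$ be the class of $x$. By Hoeffding's inequality, $|T|/|T_0|\le2n^{-2(j+1)r}/\mathbb P(B)$, which implies (A.1).

Otherwise, put $m=\lfloor n/(8(j+1))\rfloor$ and $\beta=w/m$. Choose $x^*\in A$ and $\tau_1,\ldots,\tau_j\in\{0,\ldots,n\}$ that jointly maximize

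$$\sum_{i=1}^j\big[Z_{\tau_i}(x^*)-\beta|\tau_i-8mi|\big]. \tag{A.2}$$

Comparison with $\tau_i=8mi$ shows that $|\tau_i-8mi|\le2w/\beta=2m$. Consecutive points of $0,\tau_1,\ldots,\tau_j,n$ are therefore at least $4m$ apart. Add the cuts $\tau_1,\ldots,\tau_j$, and let $T$ be the $C$-class of $x^*$.

Every $x\in A\cap T$ has the same values $Z_{\tau_i}$ as $x^*$, so it also maximizes (A.2). Moving one cut at a time gives

$$Z_{\tau_i\pm s}(x)-Z_{\tau_i}(x)\le\beta s,\qquad1\le s\le m,\quad1\le i\le j. \tag{A.3}$$

These are $2j$ conditions on disjoint groups of $m$ letters. By Lemma A.1, they hold together with $\mathbb P$-probability $O((\log n/n)^j)$.

Condition on the letters in these groups. Each of the $j+1$ pieces of the first segment still has at least $2m$ free letters, and membership in $T$ prescribes their type. This has conditional probability $O(n^{-(j+1)(r-1)/2})$. Multiplying the two estimates and dividing by $\mathbb P(B)$ bounds $|A\cap T|/|T_0|$ as required. □

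The class $T_X$ satisfies the hypothesis of the proposition except with exponentially small probability, and $|f(X)|\le\log|T_X|$ always. The second term of (3) is thus at least $j\frac{r+1}{2}\log N-j\log\log N-O(1)$. Adding the equality case of (4) proves (5). □

## Appendix B: Proof of Lemma 2

A *sunflower with $p$ petals* is a family of $p$ distinct sets whose pairwise intersections all equal one core. We use the following theorem of Bell, Chueluecha, and Warnke [2], which refines [1]. There is an absolute constant $\gamma\ge4$ such that, for $p,\kappa\ge2$, every family of at least $(\gamma p\log\kappa)^\kappa$ distinct $\kappa$-element sets contains a sunflower with $p$ petals. The idea of using sunflowers to find disjoint sets with equal sums is due to Erdős and Sárközy [7].

*Lemma B.1:* Let $\mathcal F$ be a collection of disjoint sets of strings, each of size at most $s$, whose union meets at most $\nu$ of the $j$-classes. Put $\kappa=\lceil8\nu\log(2\nu s)\rceil$ and $\Lambda=2\gamma\kappa\log\kappa$. Then at least half of the members of $\mathcal F$ can be divided into groups with $j$-equivalent unions, where all groups have the same number of members, at most $4\Lambda$.

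*Proof:* If $|\mathcal F|<4\Lambda$, take a single group. Otherwise let $p=\lfloor|\mathcal F|/(2\Lambda)\rfloor\ge2$.

A subcollection with at least $p\Lambda$ members has at least $(p\Lambda/\kappa)^\kappa=(2\gamma p\log\kappa)^\kappa$ subsets of size $\kappa$. For each such subset, record how many strings of its union lie in each $j$-class. There are at most $(\kappa s+1)^\nu\le2^\kappa$ possible records. Hence $p$ subsets with the same record form a sunflower. Deleting the core leaves $p$ disjoint nonempty subcollections, with equal numbers of members and $j$-equivalent unions.

Starting from $p$ empty groups, add one of these subcollections to each group. Repeat on the unused members while at least half of $\mathcal F$, and hence at least $p\Lambda$ members, remain. Each group ends with at most $|\mathcal F|/p\le4\Lambda$ members. □

To prove Lemma 2, we may assume $\nu\le(n+1)^{r(C+1)}$. Apply Lemma B.1 to the singletons of $U$. The unions of the groups are $j$-equivalent sets of size $O(\nu\log^2(2\nu))$. Apply Lemma B.1 again, to these sets and with $C$ in place of $j$, and take the new groups as rows. The result is a $j$-array with $n^{O(1)}$ columns that covers at least a quarter of $U$. Repeat on the uncovered strings. □

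## Appendix C: Proof of Lemma 3

We need equivalent sets of controlled cardinality. The following construction combines Elias's grouping [6], enumeration along a tree as in [13], and linear resilient functions [3], [4]. Its distinction between disturbed and undisturbed digits parallels that between mixed and unmixed bits in [8].

A *trellis* of length $n\ge2$ and width $W$ is a directed graph with layers $0,\ldots,n$ of at most $W$ states each, and with one initial and one final state. Edges join consecutive layers and carry letters, which are distinct on edges leaving the same state. We require that every state lie on a complete path, and that all paths from the initial state to a given state spell strings of one type.

*Lemma C.1:* Let $U$ be the set of strings spelled by the complete paths of a trellis, and let $q\in\{2,3\}$. For some $b=O(\log(nW))$, the set $U$ has a partition into *cubes* whose sizes are powers of $q$, with at most $2b$ cubes of each size. Each cube has a partition into $C$-equivalent *cosets*, whose common size is a power of $q$ and is at most $2^{O(b\log n)}$. A string can be converted to its cube, coset number, and position in the coset, and back, in time polynomial in $n$ and $W$.

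*Proof:* Let $b$ be the least positive integer with $W(nr+1)(2b)^2<2^b$. Form a balanced binary tree of time intervals whose leaves are single letters. For each node and each pair of states at its endpoints, we partition the strings joining these states into cubes. A cube of dimension $d$ comes with a bijection onto $\mathbb F_q^d$, and there will be at most $2b$ cubes of each dimension. At a leaf there is at most one string, which forms a cube of dimension zero.

At an internal node, the strings form a disjoint union of products of a left cube and a right cube, taken over all middle states. The number of products of a given dimension $d$ is at most $W(nr+1)(2b)^2<q^b$. Following the base-$q$ expansion of this number, collect these products into groups of size $q^i$, $0\le i<b$, with at most two groups for each $i$.

Each group is declared a cube of dimension $d+i$. The coordinates of a string are an $i$-digit *header* that identifies its product within the group, followed by its left and right coordinates. There are again at most $2b$ cubes of each dimension. The cubes of the lemma are those at the root.

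Fix $C$ cuts, and call a node *disturbed* if a cut lies strictly inside it. At most $C\lceil\log n\rceil$ nodes are disturbed, and the maximal undisturbed nodes partition the time axis. Fix the endpoint states and a cube at each maximal undisturbed node, and let $S$ be the product of these cubes. The sets $S$ partition $U$. Each lies within one class for the given cuts, since states determine prefix types.

By induction up the tree, all members of $S$ have the same cube and the same header at every disturbed node. Hence $S$ lies in one root cube, of dimension $d$, say. In coordinates, $S$ is obtained by fixing at most $C\lceil\log n\rceil$ runs of fewer than $b$ digits each, and leaving the other digits free.

Put $h=2C\lceil\log n\rceil$. Evaluate all polynomials of degree less than $h$ over $\mathbb F_{q^b}$ at $\lceil d/b\rceil$ fixed distinct points. Write each value as $b$ digits in a fixed basis, and keep the first $d$ digits. This defines a linear code in $\mathbb F_q^d$ of size at most $q^{hb}$, which does not depend on the cuts.

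The fixed digits of $S$ lie in at most $h$ field symbols, so by interpolation the code takes all possible values on them. Therefore $S$ meets all cosets of the code equally often. Summing over the sets $S$ in a given class and cube shows that the cosets are $C$-equivalent.

The lists of products and groups have polynomial size. Each conversion requires one pass through the tree and linear algebra over $\mathbb F_q$. □

*Proof of Lemma 3:* Fix a type $\sigma$ of length $3k$ that has an abrupt string, and let $H_\sigma$ be its per-letter entropy. Let $H_1,H_2,H_3$ be the empirical entropies of the blocks of such a string, and $H_{13}$ the pooled entropy of its outer blocks. By (6) and concavity,

$$0\le H_1+H_2+H_3\le2H_{13}+H_2-2/\lambda\le3H_\sigma-2/\lambda.$$

The number of abrupt strings of type $\sigma$ is therefore at most

$$(k+1)^{3r}2^{3kH_\sigma-2\lambda^3}. \tag{C.1}$$

Also $3kH_\sigma\ge2\lambda^3$. Hence two letters $a,a'$ each occur at least $\lambda$ times, since otherwise $3kH_\sigma=O(\lambda\log k)$.

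Let $U_2$ and $U_3$ be the sets of strings of type $\sigma$ that begin with $(aa')^\lambda$ and $(a'a)^\lambda$, respectively. They are disjoint, and each has at least $(3k)^{-2\lambda}(3k+1)^{-r}2^{3kH_\sigma}$ members. Each is described by a trellis whose states are prefix types.

Apply Lemma C.1 to $U_q$ with base $q$, and keep a largest cube. There are only $k^{O(1)}$ cubes, so this one contains at least

$$2^{3kH_\sigma-O(\lambda\log k)} \tag{C.2}$$

mutually $C$-equivalent cosets. Their common size $s_q$ is a power of $q$.

By (C.1) and (C.2), we can allot to every abrupt string of type $\sigma$ its own $2^{\lambda^3}$ cosets from each of the two cubes. We allot them consecutively, in the order of an enumeration of the abrupt strings. Since $s_2$ and $s_3$ are coprime, there are integers $0\le\alpha_2,\alpha_3<\mu$, depending only on $\sigma$ and $\mu$, such that

$$\alpha_2s_2+\alpha_3s_3\equiv-1\pmod\mu.$$

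Let $F_\mu(v)$ be the union, over $q=2,3$, of the first $\alpha_q$ cosets from $U_q$ allotted to $v$. Properties a)–d) follow. □

## Appendix D: Proof of Theorem 3

In every cell, $U$ is described by a trellis of width $N^{O(1)}$. A state records the type of the prefix, the types of the current partial block and of the two preceding gap blocks, and the progress of a possible mark. The window positions and window block types are fixed by the cell, so this information suffices to check every test of the scan, the gap types, and the regularity conditions. We merge the accepting final states and delete states that lie on no complete path. Likewise, each $V_i$ has a trellis of width $k^{O(1)}$.

Construct $f^\dagger$ as in Section IV, using the cubes of Lemma C.1 with $q=2$ as arrays.

- If $\hat c=C$, a cube of $U$ is a 0-array whose rows are its cosets and whose entries are single strings. It has $\mu\le2^{O(\lambda^2)}$ columns, so Lemma 3 applies.
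- If $\hat c<C$, a cube of $U$ is an array with one column, whose entries are its cosets. The cubes of each $V_i$ are always treated in this way.

Sequences outside the regions of step 2 receive the empty string. The proof of fairness is unchanged, because only one string has length zero. Inequality (9) holds with $K=1$ for these sequences, and (10) is unchanged.

The cubes of $U$ of size at most $y$ contain at most $4by$ strings in total. Hence a uniform member of $U$ lies in a cube of size at most $2^{-s}|U|/(4b)$ with probability at most $2^{-s}$. The entropy of its cube is therefore at most $\log b+O(1)=O(\log\log N)$. Each $V_i$ has $k^{O(1)}$ cubes, so (11) also remains valid.

The window entries now have size $2^{O(\log^2k)}$. The entries of $A_0$ have size 1 if $c=C$, and size $2^{O(\log^2N)}$ otherwise. Using these sizes in (12) gives both bounds of the theorem.

Finally, abrupt strings of a given type can be ranked and unranked in polynomial time, first by their three block types and then lexicographically within each block. Together with Lemma C.1, this gives the owner and key of a decoy. To evaluate $f^\dagger(x)$, replace the suspected decoys by their owners from left to right, and find the cell and subcell of the result. Then check that each replaced string occupies a window and belongs to the appropriate $F_\mu(v)$. If any step fails, output the empty string. Otherwise compute (7) and apply the Elias map. Every step takes polynomial time. □
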